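# Batched Learning against Adaptive Adversaries with Probabilistic Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** A batched learner commits to many actions at once and receives their feedback only when the batch ends. With adversarial rewards, $T$ rounds and $B$ batches of the learner's choosing, the published bounds on the cost of batching range from $T/B$ to $T/\sqrt B$. We determine the minimax regret against an adaptive adversary that sees every action but is not told when batches end. For $K$ actions it equals, up to universal constants,

$$\min\Big\{T,\ \sqrt{DT\ln K}+\min\big\{T\sqrt{\ln K/B},\ (T/B)^{3/2}\ln K\big\}\Big\},$$

where $D=1$ under full information and $D=K$ under bandit feedback. For two actions, $\Theta(T^{2/3})$ batches are therefore necessary and sufficient for regret $O(\sqrt T)$, whereas a predetermined schedule needs $\Theta(T)$. The algorithm borrows its mechanism from compressed L2GD, a federated learning method: communicate when a coin of bias $p$ says so, and multiply the resulting step by $1/p$.

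## I. Introduction

Many learning systems act far more often than they hear back. A mobile device or an advertising server makes many decisions between two contacts with the machine that records their outcomes, and each contact costs communication. The environment, meanwhile, sees the decisions as they are made and may react to them. This happens, for example, when the environment contains other learners.

### A. Batched adversarial learning

There are $K\ge2$ arms and $T$ rounds. In round $t$, an adversary who knows $a_1,\dots,a_{t-1}$ chooses rewards $g_t\in[0,1]^K$, and the learner plays an arm $a_t$.

The learner divides the rounds into at most $B\le T$ consecutive *batches*. At the start of a batch it fixes the length and all the actions of that batch, using earlier feedback and private randomness. At the end it receives, for every round of the batch, either $g_t$ (*full information*, $D:=1$) or $g_{t,a_t}$ (*bandit feedback*, $D:=K$). The minimax regret is

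$$\mathcal R^\star:=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \mathbb E\Big[\max_{i}\sum_{t=1}^Tg_{t,i}-\sum_{t=1}^Tg_{t,a_t}\Big].$$

Esfandiari et al. [1] introduced the bandit problem for *oblivious* adversaries, who fix all rewards in advance. They proved an upper bound of $O(\sqrt{KT\ln K}+T\sqrt{\ln K/B})$ and showed that predetermined batch sizes force regret $\Omega(T/\sqrt B)$. For general learners their lower bound is only $\Omega(T/B)$. To our knowledge, no better dependence on $B$ has been published for adaptive adversaries in either direction. We close the gap for such adversaries.

**Probabilistic communication.** Our starting point is the compressed L2GD method of Bergou et al. [2], which builds on [3]. Its devices usually take local steps. With probability $p$ they take an aggregation step, magnified by $1/p$ and computed from unbiased compressed messages. On average, they move as if they had communicated exactly in every iteration.

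Rewards are linear in the learner's action distribution, so the same device should cancel the cost of stale feedback. The obstacle is that an adaptive adversary can infer the coin from the actions, which destroys unbiasedness. Informally, with learning rate $\eta$ and batches of length $\tau$, the magnified step has size $\eta\tau$. It escapes detection for $\tau$ rounds only if $\eta\tau\lesssim\tau^{-1/2}$. This is the origin of the exponent $3/2$.

### B. Contributions

Define the *cost of batching*

$$\Lambda:=\min\big\{T\sqrt{\ln K/B},\ (T/B)^{3/2}\ln K\big\}.$$

(*i*) **An algorithm with a probabilistic schedule.** Algorithm 1 ends its batches according to independent coins tossed before play begins; see §IV.

(*ii*) **Regret analysis.** We prove $\mathcal R^\star=O(\sqrt{DT\ln K}+\Lambda)$; see §V. For bandits with $\sqrt{T\ln K}\ll B\ll T/K$, this improves on [1] although the adversary is stronger. With two arms and $B=T^{2/3}$, the bound drops from $T^{2/3}$ to $T^{1/2}$.

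(*iii*) **Optimal rate and communication.** We prove a matching lower bound for all learners, including those whose batch sizes depend on the feedback; see §VI. With two arms and $B=\sqrt T$, the lower bound rises from $T^{1/2}$ to $T^{3/4}$. This bound uses adaptivity and makes no claim about oblivious adversaries.

## II. Related Work

Perchet et al. [4] and Gao et al. [5] studied batched bandits with stochastic rewards, where very few batches suffice. Qiao and Wu [6] consider batches that are chosen adversarially. Predetermined batches behave like delayed feedback [7, 8], and the upper bound of [1] is a reduction to that setting.

The closest algorithmic idea is due to Kanade et al. [9]. In a distributed experts problem, they communicate fully on randomly chosen blocks, and the negative regret earned there offsets the loss on the other blocks. Their guarantee is for oblivious adversaries, and they leave the adaptive case of their model open.

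Batching differs from limiting the number of switches. An adaptive adversary forces linear regret on a learner that rarely changes its arm [10]. It forces regret $\Omega(T/\sqrt B)$ on a learner that plays a visible point of a convex set and changes it $B$ times [11]. A batched learner may change arms freely, and it exposes only samples from its distribution.

We use exponential weights [12] with implicit exploration [13, 14]. Randomizing corrections across scales is familiar from multilevel Monte Carlo [15], and our adversary uses online gradient descent [16]. The term $\sqrt{DT\ln K}$ is unrelated to batching, and we claim no novelty for it; see [17, 18] on oblivious and adaptive adversaries in sequential bandits. We prove the version we need.

## III. Background and Preliminaries

**Notation.** For a distribution $u$ on $[K]$ with positive entries and $x,y\in\mathbb R^K$, let

$$\langle x,y\rangle_u:=\sum_iu_ix_iy_i-\langle u,x\rangle\langle u,y\rangle,\qquad (H_ux)_i:=u_i\big(x_i-\langle u,x\rangle\big).$$

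The seminorm $\|x\|_u:=\langle x,x\rangle_u^{1/2}$ is the standard deviation of $x$ under $u$. It ignores multiples of the all-ones vector $\mathbf 1$, it is at most $1/2$ on $[0,1]^K$, and $\|x\|_u^2\le\sum_iu_ix_i^2$. The entries of $H_ux$ sum to zero, and

$$\langle H_ux,y\rangle=\langle x,y\rangle_u,\qquad \sum_i (H_ux)_i^2/u_i=\|x\|_u^2.\tag{1}$$

The symbols $O,\Omega,\Theta$ hide universal constants only.

**The L2GD estimator.** Let $\xi$ be a Bernoulli($p$) coin, $H$ a linear map, and $\hat x$ an unbiased estimate of $x$ that is independent of $\xi$. Then $\frac\xi pH\hat x$ has mean $Hx$, and $\hat x$ is needed only when $\xi=1$. In [2], $Hx$ is the gradient of a quadratic penalty. Here $x$ is a sum of recent rewards, and $\eta H_ux$ is the first-order change that exponential weights would make to $u$ after seeing them.

## IV. Loopless Batched Exponential Weights

We divide time into *epochs* of length $\tau$, and for now assume that $\tau$ divides $T$. Each epoch has a fixed base distribution $u$. We write $u_t$ for the base distribution in force in round $t$ when several epochs are involved.

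### A. Compressed feedback

Each round has a fair coin $\zeta_t\in\{0,1\}$, and $a_t$ is drawn from $u$ when $\zeta_t=1$. Let $\ell_t:=\mathbf 1-g_t$. Under full information, set $\hat g_t:=g_t$ and $\hat\ell_t:=\ell_t$. Under bandit feedback, set

$$\hat g_{t,i}:=\frac{2\zeta_t\,\mathbb 1[a_t=i]\,g_{t,i}}{u_i},\qquad \hat\ell_{t,i}:=\frac{2\zeta_t\,\mathbb 1[a_t=i]\,\ell_{t,i}}{u_i+2\eta}.$$

Thus $\hat g_t$ acts as an unbiased one-coordinate compressor. For an interval $I$, let $G(I)$, $\hat G(I)$ and $\hat L(I)$ be the sums of $g_t$, $\hat g_t$ and $\hat\ell_t$ over $t\in I$.

### B. The algorithm

Let $\tau=2^J$. For $0\le j<J$, cut each epoch into consecutive intervals of length $2^{j+1}$, called *nodes of level $j$*. A node $I$ has level $j(I)$, a first half $I^-$ and a second half $I^+$. Put

$$p_j:=(2^j/\tau)^{5/4},\qquad \alpha_j:=8\eta\big(2-(2^{j+1}/\tau)^{1/4}\big).$$

We define $\alpha_{-1}$ by the same formula. All $\alpha_j$ lie in $[8\eta,16\eta]$, and $\alpha_{J-1}=8\eta$.

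> **Algorithm 1.** *Input:* epoch length $\tau=2^J$ and rate $\eta>0$.
>
> 1. Independently draw $\xi_I\sim\text{Bernoulli}(p_{j(I)})$ for every node and $\zeta_t\sim\text{Bernoulli}(1/2)$ for every round.
> 2. End a batch after every epoch, and after $I^-$ for every node with $\xi_I=1$.
> 3. At the start of an epoch, set $u_i\propto\exp(-\eta\sum_s\hat\ell_{s,i})$, summing over all earlier rounds.
> 4. In round $t$, draw $a_t$ from $u$ if $\zeta_t=1$. Otherwise draw it from
> $$q_t:=u+\sum_{I:\ t\in I^+}\frac{\xi_I}{p_{j(I)}}\,\alpha_{j(I)}\,H_u\hat G(I^-).$$

The distribution $q_t$ uses $\hat G(I^-)$ only if a batch ended after $I^-$. All actions of a batch can therefore be drawn when the batch starts.

## V. Regret Analysis

Proofs not given here are in the Appendix.

### A. Assumptions

**Assumption 1.** The vector $g_t\in[0,1]^K$ is a function of $a_1,\dots,a_{t-1}$ and of randomness independent of the learner's. The adversary may know the algorithm, but it observes neither the learner's coins nor the batch boundaries.

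This assumption is in force throughout. For the upper bounds we condition on the adversary's randomness, so the adversary is deterministic and the sample space is finite. We write $\mathbb E_t$ for expectation given all the coins $\xi_I$ and $(\zeta_s,a_s)_{s<t}$. These determine $g_t$, $u_t$ and $q_t$.

**Assumption 2.** The parameters satisfy $\eta\le\tau^{-3/2}/512$.

### B. Auxiliary results

The first two lemmas describe the estimates and show that the algorithm is well defined.

**Lemma 1.** We have $\hat g_t\ge0$, $\ \langle u,\hat g_t\rangle\le2$, $\ \mathbb E_t\hat g_t=g_t$ and $\mathbb E_t\sum_iu_i\hat g_{t,i}^2\le2D$.

**Lemma 2.** Under Assumption 2, $q_t$ is a distribution and $q_t\ge u/2$. The expected number of nodes with $\xi_I=1$ in an epoch is less than $3$.

The next lemma replaces the exact unbiasedness of L2GD. The adversary can introduce a bias, but the bias is *quadratic* in the message.

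**Lemma 3 (Hidden coin).** Let Assumption 2 hold, let $I$ have level $j$, and put $X_I:=\langle\hat G(I^-),G(I^+)\rangle_u$. Then

$$\mathbb E\Big[\frac{\xi_I}{p_j}X_I\Big]\ge\mathbb EX_I-\varepsilon_j\,\mathbb E\|\hat G(I^-)\|_u^2,\qquad \varepsilon_j:=\frac{\alpha_j2^{3j/2}}{p_j}.$$

A quadratic bias at one level can be paid for by a slightly larger step at the level below. This is why $\alpha_j$ varies with $j$.

**Lemma 4 (Gain from the corrections).** Under Assumption 2, every epoch $\mathcal E$ satisfies

$$\mathbb E\sum_{t\in\mathcal E}\big(g_{t,a_t}-\langle u,g_t\rangle\big)\ge2\eta\,\mathbb E\|\hat G(\mathcal E)\|_u^2-8\eta D\tau.$$

The same quadratic term is the price of keeping $u$ fixed during an epoch.

**Lemma 5 (Cost of stale weights).** Let $\tau$ be any divisor of $T$ with $\eta\tau\le1/2$, and update $u$ as in step 3. Whatever distributions are used in the rounds with $\zeta_t=0$,

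$$\mathbb E\Big[\max_i\sum_tg_{t,i}-\sum_t\langle u_t,g_t\rangle\Big]\le\frac{2\ln K}\eta+11\eta DT+2\eta\sum_{\mathcal E}\mathbb E\|\hat G(\mathcal E)\|_u^2.$$

### C. Main result

**Theorem 1.** Under Assumption 2, the expected regret of Algorithm 1 is at most $2\ln K/\eta+19\eta DT$.

*Proof.* Sum Lemma 4 over the epochs and subtract the result from Lemma 5. The quadratic terms cancel. ∎

The epoch length thus affects the guarantee only through the admissible range of $\eta$. Tuning the parameters and enforcing the budget gives the following bound.

**Theorem 2.** For all $K\ge2$ and $1\le B\le T$, some learner that never uses more than $B$ batches has expected regret $O(\sqrt{DT\ln K}+\Lambda)$.

## VI. Optimal Rate and Communication

For the lower bound, the adversary starts a trend at random and cancels it as soon as the learner appears to react. It also sometimes bets against the learner's recent actions, which makes feigning a reaction costly.

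**Theorem 3.** If $T\ge2^{13}B$, then $\mathcal R^\star=\Omega(\min\{T,\Lambda\})$, even under full information.

**Lemma 6.** For every $B$, $\ \mathcal R^\star=\Omega(\min\{T,\sqrt{DT\ln K}\})$.

**Theorem 4 (Optimal rate).** For all $K\ge2$ and $1\le B\le T$, in both feedback models,

$$\mathcal R^\star=\Theta\big(\min\{T,\ \sqrt{DT\ln K}+\Lambda\}\big).$$

*Proof.* Regret never exceeds $T$, so Theorem 2 gives the upper bound. If $T\ge2^{13}B$, Theorem 3 and Lemma 6 give the lower bound. Otherwise $\Lambda=O(\ln K)$, so $\min\{T,\Lambda\}=O(\min\{T,\sqrt{T\ln K}\})$ and Lemma 6 suffices. ∎

**Theorem 5 (Optimal communication).** Let $B^\star:=\min\{T/D,\ T^{2/3}(\ln K/D)^{1/3}\}$. If $B\ge B^\star$, then $\mathcal R^\star=O(\sqrt{DT\ln K})$. If $B\le B^\star$, then

$$\mathcal R^\star=\Omega\big(\min\{T,\ \sqrt{B^\star/B}\,\sqrt{DT\ln K}\}\big).$$

*Proof.* Let $B_1,B_2$ be the two terms defining $B^\star$. Then $\Lambda/\sqrt{DT\ln K}=\min\{(B_1/B)^{1/2},(B_2/B)^{3/2}\}$. Apply Theorem 4. ∎

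**Remark 1.** The batch boundaries must stay private. Suppose that they are announced as they occur, and take two arms with rewards $(1\pm z_t)/2$. Let the adversary redraw a uniform sign $z_t$ after every batch and after every multiple of $\lceil T/B\rceil$ rounds, keeping it constant in between. The learner earns $T/2$ in expectation. The sum $Z=\sum_tz_t$ is a martingale with at most $2B$ steps of size at most $2T/B$. Hence $\mathbb EZ^2\ge T^2/(2B)$, and $\mathbb EZ^4=O(T^4/B^2)$ by Azuma's inequality. As in [1, Lemma 7.2], Hölder's inequality gives regret $\mathbb E|Z|/2=\Omega(T/\sqrt B)$.

**Remark 2.** In a repeated game, each player's opponents satisfy Assumption 1. Suppose that all players use Theorem 2 with full information and $T=\Theta(\epsilon^{-2}\ln K)$. Then $O(\epsilon^{-4/3}\ln K)$ feedback requests per player make the empirical play an $\epsilon$-coarse correlated equilibrium, in the sense that each player's expected best deviation gains at most $\epsilon$.

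## VII. Conclusion and Future Direction

We determined the minimax regret of batched experts and batched bandits against adaptive adversaries. Private random communication times help once $B$ exceeds about $\sqrt{T\ln K}$, and their benefit is limited by the adversary's ability to detect a change of distribution. Our guarantees hold in expectation, and we have not optimized the constants. Sharp high-probability bounds and extensions to linear and contextual bandits are natural next questions.

## Appendix: Proofs

**Overview.** Part A proves Lemmas 1 and 2. Part B proves Lemmas 3–5 and Theorem 2. Part C proves the lower bounds.

### A. Technical results

**Proof of Lemma 1.** The full-information case is immediate. Under bandit feedback, the event $\{\zeta_t=1,a_t=i\}$ has conditional probability $u_i/2$. This gives $\mathbb E_t\hat g_{t,i}=g_{t,i}$ and $\mathbb E_t[u_i\hat g_{t,i}^2]=2g_{t,i}^2\le2$. Finally, $\langle u,\hat g_t\rangle=2\zeta_tg_{t,a_t}\le2$. ∎

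**Proof of Lemma 2.** The entries of $q_t$ sum to one. By Lemma 1, a node of level $j$ satisfies $(H_u\hat G(I^-))_i\ge-2^{j+1}u_i$. Each round lies in one node per level, so

$$1-\frac{q_{t,i}}{u_i}\le\sum_{j<J}\frac{\alpha_j2^{j+1}}{p_j}\le32\eta\tau^{5/4}\sum_{j\ge0}2^{-j/4}\le\frac{32\cdot6.3}{512}<\frac12.$$

The expected number of successful coins in an epoch is

$$\sum_{j<J}\frac{\tau p_j}{2^{j+1}}=\frac12\sum_{j<J}\Big(\frac{2^j}\tau\Big)^{1/4}\le\frac1{2(2^{1/4}-1)}<3.\qquad∎$$

### B. Main regret bounds

**Proof of Lemma 3.** Let $\mathcal G$ be generated by all node coins other than $\xi_I$, all coins $\zeta_t$, and the actions up to the end of $I^-$. The coin $\xi_I$ enters no sampling distribution before $I^+$, so it is independent of $\mathcal G$.

Condition on $\mathcal G$. This fixes $u$ and $\hat G(I^-)$. Put
$$n:=2^j,\qquad \kappa:=\alpha_j/p_j,\qquad v:=\|\hat G(I^-)\|_u,$$
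and let $P^b$ be the law of $(a_t)_{t\in I^+}$ given $\xi_I=b$.

Fix $t\in I^+$ and the actions before $t$. By Assumption 1, the rewards so far are the same for both values of $b$. So are the estimates $\hat g_s$, because they depend on $u,\zeta_s,a_s,g_s$ and not on $q_s$.

If $\zeta_t=1$, both laws draw $a_t$ from $u$. Otherwise they draw it from distributions with $q_t^1-q_t^0=\kappa H_u\hat G(I^-)$. Lemma 2 and (1) give

$$\mathrm{KL}(q_t^1\|q_t^0)\le\sum_i\frac{(q_{t,i}^1-q_{t,i}^0)^2}{q_{t,i}^0}\le2\kappa^2v^2.$$

By the chain rule and Pinsker's inequality, $\mathrm{TV}(P^1,P^0)\le\kappa v\sqrt n$.

The variable $X_I$ is the same function of the actions under both laws. By Cauchy–Schwarz, $|X_I|\le vn/2$. Therefore

$$\mathbb E\Big[\frac{\xi_I}{p_j}X_I\,\Big|\,\mathcal G\Big]-\mathbb E[X_I\mid\mathcal G]=(1-p_j)\big(\mathbb E_{P^1}X_I-\mathbb E_{P^0}X_I\big)\ge-vn\cdot\kappa v\sqrt n=-\varepsilon_jv^2.$$

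Taking expectations completes the proof. ∎

**Proof of Lemma 4.** Let $\Gamma$ denote the left-hand side. Since $\mathbb E_tg_{t,a_t}=\langle u,g_t\rangle+\frac12\langle q_t-u,g_t\rangle$, identity (1) gives

$$\Gamma=\frac12\sum_{I\subseteq\mathcal E}\alpha_{j(I)}\,\mathbb E\Big[\frac{\xi_I}{p_{j(I)}}X_I\Big].$$

For $0\le j\le J$, let $V_j$ be the sum of $\mathbb E\|\hat G(I)\|_u^2$ over the consecutive intervals of length $2^j$ that partition $\mathcal E$.

Conditional unbiasedness gives $\mathbb E\langle\hat G(I^-),\hat G(I^+)\rangle_u=\mathbb EX_I$. Expanding the squares therefore yields

$$V_{j+1}-V_j=2\sum_{I\subseteq\mathcal E:\ j(I)=j}\mathbb EX_I.$$

The first halves of the level-$j$ nodes are among the intervals counted by $V_j$. Hence Lemma 3 gives

$$\Gamma\ge\frac14\sum_{j=0}^{J-1}\big(\alpha_jV_{j+1}-\alpha_j(1+2\varepsilon_j)V_j\big).\tag{2}$$

By Assumption 2 and $\alpha_j\le16\eta$,

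$$2\alpha_j\varepsilon_j=2\alpha_j^2\tau^{3/2}\Big(\frac{2^j}\tau\Big)^{1/4}\le\eta\Big(\frac{2^j}\tau\Big)^{1/4}\le8(2^{1/4}-1)\,\eta\Big(\frac{2^j}\tau\Big)^{1/4}=\alpha_{j-1}-\alpha_j.$$

Thus $\alpha_j(1+2\varepsilon_j)\le\alpha_{j-1}$, and (2) telescopes to

$$\Gamma\ge\tfrac14(\alpha_{J-1}V_J-\alpha_{-1}V_0)\ge2\eta V_J-4\eta V_0.$$

Finally, $V_J=\mathbb E\|\hat G(\mathcal E)\|_u^2$, and $V_0\le2D\tau$ by Lemma 1. ∎

**Proof of Lemma 5.** *Step 1: exponential weights.* We have $\hat\ell_t\ge0$ and $\langle u,\hat\ell_t\rangle\le2$. Hence $\eta(\langle u,\hat L(\mathcal E)\rangle-\hat L(\mathcal E)_i)\le2\eta\tau\le1$. Since $e^x\le1+x+x^2$ for $x\le1$,

$$\ln\sum_iu_ie^{-\eta\hat L(\mathcal E)_i}\le-\eta\langle u,\hat L(\mathcal E)\rangle+\eta^2\|\hat L(\mathcal E)\|_u^2.$$

Over all epochs, the left-hand sides add up to $\ln\big(\frac1K\sum_i\exp(-\eta\sum_t\hat\ell_{t,i})\big)$. Consequently,

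$$\sum_t\langle u_t,\hat\ell_t\rangle-\min_i\sum_t\hat\ell_{t,i}\le\frac{\ln K}\eta+\eta\sum_{\mathcal E}\|\hat L(\mathcal E)\|_u^2.\tag{3}$$

Under full information, $\hat\ell_t=\ell_t$ and $\|\hat L(\mathcal E)\|_u=\|\hat G(\mathcal E)\|_u$, so (3) proves the lemma. Assume bandit feedback from now on.

*Step 2: from estimates to losses.* We have $\mathbb E_t\hat\ell_t=\ell_t-b_t$ with $0\le b_{t,i}\le2\eta/(u_i+2\eta)$. Thus

$$\mathbb E\langle u_t,\ell_t\rangle\le\mathbb E\langle u_t,\hat\ell_t\rangle+2\eta K.\tag{4}$$

Following [14], put $y:=2\eta\zeta_t\mathbb 1[a_t=i]\ell_{t,i}/u_i$. Then $\eta\hat\ell_{t,i}\le y/(1+y)\le\ln(1+y)$, so $\mathbb E_te^{\eta\hat\ell_{t,i}}\le1+\eta\ell_{t,i}\le e^{\eta\ell_{t,i}}$. It follows that $\mathbb E\exp(\eta\sum_t(\hat\ell_{t,i}-\ell_{t,i}))\le1$ for each $i$. Jensen's inequality then gives

$$\mathbb E\max_i\sum_t(\hat\ell_{t,i}-\ell_{t,i})\le\frac{\ln K}\eta.\tag{5}$$

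*Step 3: the quadratic term.* Write $\hat\ell_t+\hat g_t=\mathbf 1-b_t+m_t$, where $\mathbb E_tm_t=0$. Since $0\le\hat\ell_{t,i}+\hat g_{t,i}\le2\zeta_t\mathbb 1[a_t=i]/u_i$, we have $\mathbb E_t\sum_iu_im_{t,i}^2\le2K$. Martingale differences are orthogonal, so $\mathbb E\|\sum_{t\in\mathcal E}m_t\|_u^2\le2K\tau$.

The inequality $(u_i+2\eta)^2\ge8\eta u_i$ gives $\|\sum_{t\in\mathcal E}b_t\|_u^2\le\eta K\tau^2/2\le K\tau/4$. Using $\|x+y+z\|_u^2\le2\|x\|_u^2+4\|y\|_u^2+4\|z\|_u^2$, we obtain

$$\mathbb E\|\hat L(\mathcal E)\|_u^2\le2\,\mathbb E\|\hat G(\mathcal E)\|_u^2+9K\tau.\tag{6}$$

Take expectations in (3) and apply (4)–(6). ∎

**Proof of Theorem 2.** If $B<64$, then $T=O(\Lambda)$ and any learner will do. Let $B\ge64$. We give one learner for each term in $\Lambda$. Both use $\tau\le T$, and both append fictitious rounds with zero rewards to reach a horizon $T'\le2T$ divisible by $\tau$. These rounds do not change the regret.

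*The term $(T/B)^{3/2}\ln K$.* Run Algorithm 1 with the power of two $\tau\in[32T/B,64T/B)$ and

$$\eta:=\min\Big\{\sqrt{\frac{\ln K}{19DT}},\ \frac{\tau^{-3/2}}{512}\Big\}.$$

By Theorem 1, the regret is at most $4\sqrt{19DT\ln K}+1024\,\tau^{3/2}\ln K$.

There are at most $B/16$ epochs. The number $N$ of successful node coins is a sum of independent indicators, with $\mathbb EN\le3B/16$ by Lemma 2. Hence

$$\mathbb P(N>15B/16)\le e^{-15B/16}\,e^{(e-1)3B/16}\le e^{-B/2}.$$

The learner knows before play whether this event occurs. If it does, the learner plays one arbitrary batch instead. It then never exceeds $B$ batches. Realized regret lies in $[-T,T]$, so the change costs at most $2Te^{-B/2}\le2T/B\le2(T/B)^{3/2}$.

*The term $T\sqrt{\ln K/B}$.* If $B<\ln K$, this term exceeds $T$. Otherwise let $\tau:=\lceil T/B\rceil$, make each epoch one batch, and always sample from $u$. Lemma 1 gives

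$$\mathbb E\|\hat G(\mathcal E)\|_u^2\le2\,\mathbb E\|G(\mathcal E)\|_u^2+2\,\mathbb E\|\hat G(\mathcal E)-G(\mathcal E)\|_u^2\le\tau^2/2+4D\tau.$$

By Lemma 5, the regret is at most $2\ln K/\eta+2\eta T(19D+\tau)$ for every $\eta\le1/(2\tau)$. The best such $\eta$ gives $O(\sqrt{(D+\tau)T\ln K}+\tau\ln K)$. This has the required order, because $\tau\le2T/B$ and $\ln K/B\le\sqrt{\ln K/B}$. ∎

### C. Optimal rate and communication

We use a standard product construction. For $1\le k\le\log_2K$, fix a surjection $s:[K]\to\{\pm1\}^k$ and divide time into $k$ *phases*. In a round $t$ of phase $r$, the adversary chooses $z_t\in[-1,1]$ and sets $g_{t,i}:=(1+s_r(i)z_t)/2$. In leftover rounds every arm pays $1/2$. With $y_t:=s_r(a_t)$,

$$2\cdot\text{regret}=\sum_{r=1}^k\Big(\Big|\sum_{t\in\text{phase }r}z_t\Big|-\sum_{t\in\text{phase }r}y_tz_t\Big).\tag{7}$$

**Proof of Theorem 3.** It suffices to consider full information. Set

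$$k:=\min\{\lfloor\log_2K\rfloor,B\},\qquad m:=16\lceil B/k\rceil,\qquad n:=\lfloor T/(32B)\rfloor\ge256.$$

Then $16B\le km\le32B$, so there is room for $k$ phases, each made of $m$ *blocks* of $n$ rounds. Put

$$\rho:=\min\Big\{\frac{n^{3/2}}8,\ \frac{n\sqrt m}2\Big\},\qquad h:=\frac{n^2}{2\rho},\qquad\phi:=\frac\rho{hm}.$$

These satisfy $n\le\rho/2$, $\ h\ge4\sqrt n$ and $\phi\le1/2$.

*Step 1: the adversary.* Fix a phase, and let $Z$ be the running sum of $z_t$ within it. A block is *live* if $|Z|<\rho$ at its start. In all other blocks $z_t=0$.

In a live block, number the rounds $1,\dots,n$ and let $x\in(-1,1)$ be the value of $Z/\rho$ at its start. Define

$$M_t:=\sum_{t'\le t}(y_{t'}-x),\qquad\nu:=\min\big(\{t:|M_t|\ge h\}\cup\{n\}\big).$$

The event $\{t\le\nu\}$ depends only on actions before round $t$, and $|M_\nu|\le h+2$. The adversary sets $z_t=0$ for $t>\nu$. For $t\le\nu$ it follows one of three modes, drawn afresh for the block.

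- *Trend*, with probability $\phi$: $z_t=\sigma$ for a single uniform sign $\sigma$.
- *Counter*, with probability $\phi$: $z_1=0$, and $z_{t+1}$ is the projection of $z_t-(y_t-x)/(2\sqrt n)$ onto $[-1,1]$.
- *Idle*, otherwise: $z_t=0$.

This adversary satisfies Assumption 1.

*Step 2: one block.* Consider the potential $Y:=Z^2/(2\rho)-\sum y_tz_t$, where the sum runs over the phase so far. If $S$ is the sum of $z_t$ over a live block, then $Y$ changes during that block by

$$\Delta Y=\frac{S^2}{2\rho}-\sum_{t\le\nu}(y_t-x)z_t.$$

In trend mode, $\Delta Y=\nu^2/(2\rho)-\sigma M_\nu$.

Counter mode is projected gradient descent with step $\gamma=1/(2\sqrt n)$ and gradients bounded by $2$. For every $w\in[-1,1]$, telescoping $(z_t-w)^2$ gives

$$\sum_{t\le\nu}(y_t-x)(z_t-w)\le\frac1{2\gamma}+2\gamma n=2\sqrt n.$$

Choosing $w=-\operatorname{sign}M_\nu$ shows that $\Delta Y\ge|M_\nu|-2\sqrt n$ in this mode.

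Call a block *broken* if it is not contained in a single batch. Condition on the learner's private randomness and on the history before the block. The batch containing the block's first round is then determined, and so is whether the block is broken.

If a live block is unbroken, its actions are determined too. Then $\nu$ and $M_\nu$ depend on neither the mode nor $\sigma$. Either $\nu=n$, so that $\nu^2/(2\rho)=h$, or $|M_\nu|\ge h$. The conditional mean of $\Delta Y$ is therefore at least

$$\phi\Big(\frac{\nu^2}{2\rho}+|M_\nu|-2\sqrt n\Big)\ge\phi(h-2\sqrt n)\ge\frac{\phi h}2.$$

If a live block is broken, the conditional mean is at least $-\phi(h+2)-2\phi\sqrt n\ge-2\phi h$.

*Step 3: one phase.* Let $Z$ and $Y$ now denote their final values. Let $\pi:=\mathbb P(|Z|\ge\rho)$, and let $\beta$ be the expected number of broken blocks in the phase. If $|Z|<\rho$, all $m$ blocks were live. Since $\phi h=\rho/m$, Step 2 gives

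$$\mathbb EY\ge\frac\rho2(1-\pi)-\frac{5\rho}{2m}\beta.$$

We always have $|Z|\le\rho+n\le3\rho/2$, so $|Z|-Z^2/(2\rho)\ge\frac38\rho\,\mathbb 1[|Z|\ge\rho]$. The expected contribution of the phase to (7) is thus

$$\mathbb E\Big[|Z|-\frac{Z^2}{2\rho}\Big]+\mathbb EY\ge\frac{3\rho}8-\frac{5\rho}{2m}\beta.$$

*Step 4: all phases.* At most $B\le km/16$ blocks are broken in total. By (7), the expected regret is at least $\frac12(\frac38-\frac5{32})k\rho\ge k\rho/10$. Since $n\ge T/(64B)$,

$$k\rho\ge\min\big\{kn^{3/2}/8,\ 2n\sqrt{kB}\big\}=\Omega\big(\min\{k(T/B)^{3/2},\ T\sqrt{k/B}\}\big).$$

This is $\Omega(\Lambda)$ if $k=\lfloor\log_2K\rfloor$, and $\Omega(T)$ if $k=B$. ∎

**Proof of Lemma 6.** We may take $B=T$.

*Full information.* Use $k:=\min\{\lfloor\log_2K\rfloor,T\}$ phases of length $\lfloor T/k\rfloor$ and independent uniform signs $z_t$. Then $\mathbb E[y_tz_t]=0$. By (7) and Khintchine's inequality, the expected regret is at least $\sqrt{kT}/4$.

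*Bandit feedback: reductions.* The previous bound covers $T=1$ and all $K$ below any universal constant. Duplicating arms shows that $\mathcal R^\star$ is nondecreasing in $K$. If $2\le T<K\ln K$, replace $K$ by the largest $K'$ with $K'\ln K'\le T$, which satisfies $K'\ln K'\ge T/3$. We may therefore assume that $T\ge K\ln K$ and that $K$ is large. Below, $o(1)$ refers to $K\to\infty$, uniformly in $T$.

*The adversary.* Put $N:=K-1$, $\ n:=\lfloor T/K\rfloor$ and $\delta:=\frac18\sqrt{\ln K/n}\le\frac14$. Arm $K$ always pays $1/2$. Every other arm has an independent type $\theta_i$, equal to $+1$ with probability $1/8$ and to $-1$ otherwise.

Such an arm is *fresh* until it has been pulled $n$ times. While fresh, it pays an independent Bernoulli$(\frac12+\theta_i\delta)$ reward in every round. Afterwards it pays $1/2$. Let $U$ be the set of arms still fresh at the end, and let $A$ be the event that $U$ contains a positive arm.

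If $P$ arms are positive, then at least $N-|U|-P$ negative arms are pulled $n$ times. The learner's expected reward is therefore at most

$$T/2+\delta n\,\mathbb E\big[2P-N+|U|\big]=T/2+\delta n\big(\mathbb E|U|-3N/4\big).$$

Some arm has conditional means summing to at least $T/2+\delta T\,\mathbb 1[A]$. By the Hoeffding–Azuma bound for the maximum of $K$ martingales, the best arm earns at least $T/2+\delta T\,\mathbb P(A)-\sqrt{T\ln K/2}$ in expectation. Since $T\ge nN$, the expected regret is at least

$$\delta nN\Big(\mathbb P(A)-\frac{\mathbb E|U|}N+\frac34\Big)-\sqrt{T\ln K/2}.\tag{8}$$

*Bounding $\mathbb P(A)$.* Condition on the learner's final view, which determines $U$. The likelihood factorizes over the arms, so the types remain independent. The posterior odds that arm $i$ is positive are $\frac17\big(\frac{1+2\delta}{1-2\delta}\big)^{d_i}$, where $d_i$ is the number of ones minus the number of zeros observed while the arm was fresh.

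By Hoeffding's maximal inequality, $\mathbb P(d_i<-4\delta n)\le e^{-2\delta^2n}=K^{-1/32}$. So the number $W$ of arms with $d_i<-4\delta n$ satisfies $\mathbb EW=o(N)$.

Since $\ln\frac{1+2\delta}{1-2\delta}\le5\delta$, each remaining arm has odds at least $\frac17K^{-5/16}$. For large $K$, its posterior probability of being positive is thus at least $K^{-1/2}$. Whenever $|U|-W\ge K^{3/4}$, the conditional probability of $A$ is at least $1-e^{-K^{1/4}}$. In every case it is therefore at least $(|U|-W-K^{3/4})/N-e^{-K^{1/4}}$, and so

$$\mathbb P(A)\ge\mathbb E|U|/N-o(1).$$

Finally, $\delta nN=\frac N8\sqrt{n\ln K}=\Omega(\sqrt{KT\ln K})$. For large $K$, the bound (8) is $\Omega(\sqrt{KT\ln K})$. ∎
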